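# Safe Borrowing of an External Total Effect in Mediation Analysis: A Detection Boundary Determines the Order of the Asymptotic Gain

Claude

*Autonomous unpublished manuscript*

**Summary.** An external estimate of the total effect can sharpen estimates of natural direct and indirect effects, but it can make them worse when the populations differ. We consider regular parametric mediation models in which the two total effects differ by the inner product of the effect modification coefficients with an unobserved population shift. The shift is known only to lie in a given compact set. An estimator is *safe* if its asymptotic mean squared error never exceeds that of the internal estimator. Locally at a nondegenerate parameter without effect modification, we show that the largest safe share of the hard constraint efficiency gain is, up to universal constants,
$$\frac{\sqrt{\log(e+B_*)}}{1+B_*}.$$
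Here $B_*$ is the minimax detection boundary of an associated testing problem. The formula comes from a dimension-free theorem that holds for every symmetric, star-shaped parameter set in a Gaussian shift model. For unrestricted effect modification, we characterize exactly when a safe gain exists. When it does, we give a closed-form safe estimator and an asymptotically valid 95% interval that is shorter than the internal Wald interval. The examples cover exposure–mediator interaction and discrete outcomes.

**Key words:** Data integration; Effect modification; Minimax testing; Risk dominance; Transportability.

## 1. Introduction

Mediation analysis splits the total effect (TE) of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE). Mediators are often measured on few participants, whereas the TE may already have been estimated in a much larger study. Boss et al. (2023) showed that constraining a linear mediation model to agree with that estimate reduces the variance of both components. The aim of this paper is to determine how much of this reduction can be kept by an estimator that is never allowed to do worse than ignoring the external study.

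The difficulty is visible in their application, which combines a Puerto Rican birth cohort with a pooled analysis of other cohorts. The pooled summary says nothing about the mediators. If exposure and mediators interact, then the TE depends on baseline mediator levels. The two TEs can then differ even when the biological mechanism is shared, and the analyst cannot reweight to remove the difference. Boss et al. identify interactions and non-continuous outcomes as a major limitation of their approach. They also propose an empirical-Bayes estimator for incongenial external information, with a weight computed from the gap between the two TE estimates.

Existing work on data integration does not settle this question. Efficiency theory assumes that the relevant features of the populations agree (Chatterjee et al., 2016; Xu, Shojaie, and Witten, 2026). When the bias is unrestricted, admissibility of a normal observation implies that a gain at one parameter forces a loss at another (Hodges and Lehmann, 1951). That trade-off has been studied by Hodges and Lehmann (1952), Bickel (1983), Oberst et al. (2022), and Armstrong, Kline, and Sun (2023). Stein shrinkage avoids it by summing the loss over three or more targets (Green and Strawderman, 1991; Rosenman et al., 2020). Another approach assumes a numerical bound on the bias or on effect heterogeneity (Bickel, 1981; Kwon and Sun, 2025). Here there is one target and one external number, and neither the bias nor the heterogeneity is bounded.

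This paper makes three contributions. First, we determine the largest safe gain, up to universal constants, for an arbitrary symmetric, star-shaped parameter set in the Gaussian limit experiment. It depends on that set only through a minimax detection boundary. Second, we transfer this result to regular parametric mediation models and characterize when the gain is positive. Third, we construct an explicit safe estimator and a shorter confidence interval. The idea behind these results is that a population shift can bias the external TE only through effect modification, which the internal data can reveal.

Section 2 defines the model and the estimators. Section 3 states the efficiency results, and Section 4 works out two mediation models. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Methods

### 2.1 Notation and Model Specifications

The internal study has $n$ independent observations $(Y_i,M_i,A_i,C_i)$ of an outcome, mediators, an exposure, and covariates. Their law is $P_\eta$, with $\eta$ in an open subset of a Euclidean space. We assume the usual identification conditions (Imai, Keele, and Yamamoto, 2010). Let $\psi(\eta)$ be the target, such as the NDE or NIE, and let $\theta^I(\eta)$ be the internal TE. Let $\gamma(\eta)\in\mathbb R^d$, $d\ge1$, collect the effect modification coefficients.

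Throughout, the model is differentiable in quadratic mean with continuous, nonsingular information $I_\eta$. The functions $\psi$, $\theta^I$, and $\gamma$ are continuously differentiable. The internal estimator satisfies $\sqrt n(\widehat\eta-\eta_n)\to_dN(0,I_\eta^{-1})$ under any $\eta_n\to\eta$. Hats denote plug-in estimators.

The external study supplies an independent estimate $\widehat\theta^E\sim N(\theta^E,v_E/n)$, with $v_E\ge0$ known. The case $v_E=0$ represents a much larger external study. Put
$$\zeta=(\theta^I-\theta^E,\ \gamma^\top)^\top,$$
and write the asymptotic covariance matrix of $\sqrt n(\widehat\psi,\widehat\zeta)$ as
$$\begin{pmatrix}\sigma^2&\mathbf c^\top\\ \mathbf c&\Sigma\end{pmatrix}.$$
We call $\eta$ *nondegenerate* if this matrix is nonsingular and $\mathbf c\ne0$.

The *asymptotic risk* of an estimator $\widetilde\psi$ along a parameter sequence is
$$\sup_{L>0}\ \limsup_{n\to\infty}E\min\big[n\{\widetilde\psi-\psi(\eta_n)\}^2,\,L\big].$$
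The unconstrained estimator $\widehat\psi$ has asymptotic risk $\sigma^2$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 2.2 Transportability under an Unknown Population Shift

We replace equality of the two TEs by the condition
$$\theta^E=\theta^I+\delta^\top\gamma\quad\text{for some }\delta\in\Delta,\qquad\gamma\in\mathcal G.\tag{1}$$
The vector $\delta$ is the unobserved shift between the populations, and $\Delta\subset\mathbb R^d$ is a known nonempty compact set. The set $\mathcal G$ is nonempty, closed, and stable under multiplication by real numbers. Examples are $\mathbb R^d$ and the set of $s$-sparse vectors.

Bias of the form "shift times effect modification" is familiar from sensitivity analysis (Nguyen et al., 2017). Condition (1) says that $\zeta$ lies in the closed cone
$$\mathcal K=\{(-\delta^\top\gamma,\ \gamma):\delta\in\Delta,\ \gamma\in\mathcal G\}.$$
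When $\zeta=0$ there is no effect modification and the external TE is congenial. This is the setting in which Boss et al. calculate their gains.

### 2.3 Estimation with Congenial External Information

Fix a nondegenerate $\eta$, and put $\lambda^2=\mathbf c^\top\Sigma^{-1}\mathbf c$ and $\sigma_0^2=\sigma^2-\lambda^2$. Choose a square matrix $\Pi$ with $\Pi\Sigma\Pi^\top=I$ and first row $\mathbf c^\top\Sigma^{-1}/\lambda$. Define
$$(X_n,U_n)=\sqrt n\,\Pi\widehat\zeta\in\mathbb R\times\mathbb R^d,\qquad K=\Pi\mathcal K.$$
The *hard constraint estimator* $\widehat\psi-\lambda X_n/\sqrt n$ imposes $\zeta=0$. When that constraint is true, its asymptotic risk is $\sigma^2-\lambda^2$. We measure all gains as shares of $\lambda^2$.

In the examples of Section 4, $\widehat\gamma$ is asymptotically uncorrelated with $\widehat\psi$ and $\widehat\theta^I$. Then $X_n$ is, up to sign, the standardized gap between the TE estimates, and $U_n$ is the standardized $\widehat\gamma$. In other cases $\lambda^2$ also includes the benefit of knowing that $\gamma=0$.

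If $\eta_n\to\eta$ and $\sqrt n\,\Pi\zeta_n\to(\mu,h)$, then
$$\big(\sqrt n\{\widehat\psi-\psi(\eta_n)\},\,X_n,\,U_n\big)\to_d\big(\sigma_0Z_0+\lambda(X-\mu),\,X,\,U\big),\tag{2}$$
where $Z_0\sim N(0,1)$, $X\sim N(\mu,1)$, and $U\sim N(h,I_d)$ are independent. Consider the estimator $\widehat\psi-\lambda G(X_n,U_n)/\sqrt n$, where the *rule* $G$ is continuous almost everywhere. Its asymptotic risk is $\sigma^2-\lambda^2D_G(\mu,h)$, with
$$D_G(\mu,h)=1-E_{\mu,h}(X-G-\mu)^2=E_{\mu,h}\{2(X-\mu)G-G^2\}.\tag{3}$$
A rule is *safe* if $D_G\ge0$ on $K$.

### 2.4 A Safe Soft Constraint Estimator

Let $v_\delta=(1,\delta^\top)^\top$. If $\delta$ were known, then imposing $v_\delta^\top\zeta=0$ would reduce the asymptotic variance by $\lambda_\delta^2$, where we define
$$\lambda_\delta^2=\frac{(\mathbf c^\top v_\delta)^2}{v_\delta^\top\Sigma v_\delta},\qquad\Gamma^2=\frac{\lambda^2}{\min_{\delta\in\Delta}\lambda_\delta^2}-1.$$
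Introduce the weight
$$w_\Gamma(Q)=\frac1{1+\Gamma^2\{3+\sqrt{2d}+(Q-d)_+\}}.\tag{4}$$
With all covariances evaluated at $\widehat\eta$, put
$$\widehat X=\frac{\sqrt n\,\widehat{\mathbf c}^\top\widehat\Sigma^{-1}\widehat\zeta}{\widehat\lambda},\qquad\widehat Q=n\widehat\zeta^\top\widehat\Sigma^{-1}\widehat\zeta-\widehat X^2.$$
The proposed estimator is
$$\widetilde\psi=\widehat\psi-\widehat\lambda\,w_{\widehat\Gamma}(\widehat Q)\,\widehat X/\sqrt n.\tag{5}$$
With $w=w_{4\widehat\Gamma}(\widehat Q)$ and $z=\Phi^{-1}(0.975)$, the proposed 95% interval is
$$\widehat\psi-\frac{\widehat\lambda w\widehat X}{\sqrt n}\ \pm\ \frac z{\sqrt n}\sqrt{\widehat\sigma^2-\tfrac12\widehat\lambda^2w(2-w)}.\tag{6}$$
If any of these quantities is undefined, we use the internal estimator and interval.

In the uncorrelated case, $\widehat Q$ is asymptotically the Wald statistic for $\gamma=0$. The weight on the external study is thus set by the evidence for effect modification, and not by the observed gap between the TEs.

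## 3. Asymptotic Efficiency Results

### 3.1 The Largest Safe Gain in the Limit Experiment

In this subsection $K\subset\mathbb R\times\mathbb R^d$ is any nonempty *balanced* set, meaning that $sK\subset K$ whenever $|s|\le1$. No convexity is assumed. For a tolerated loss $\epsilon\in[0,1]$, let
$$V(K,\epsilon)=\sup\{D_G(0,0):G\text{ measurable},\ D_G\ge-\epsilon\text{ on }K\}.$$

For $B>0$, let $H_B=\{h:(B,h)\in K\}$. These are the values of $h$ that can accompany a standardized bias of $B$. Call $B$ *detectable* if some test based on $U$ alone has size at most $0.05$ at $h=0$ and power at least $0.95$ throughout $H_B$. The *detection boundary* $B_*$ is the infimum of the detectable values, with $B_*=\infty$ if there are none.

Finally, let $\ell(t)=t\sqrt{\log(e/t)}$ for $0<t\le1$, and $\ell(0)=0$.

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that the following hold for every $d$ and every nonempty balanced $K$.*

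*(a) For $0\le\epsilon\le1$ and $t=\min(1,\ \sqrt\epsilon+1/B_*)$,*
$$c_1\,\ell(t)\le V(K,\epsilon)\le c_2\,\ell(t).$$

*(b) If $B_*<\infty$, then the lower bound for $\epsilon=0$ is achieved by a rule with $D_G>0$ everywhere on $K$. Moreover, $V(K,0)\ge1-c_2B_*^2$.*

*(c) Among safe rules of the form $G=w(U)X$, the supremum of $D_G(0,0)$ lies between $c_1/(1+B_*^2)$ and $c_2/(1+B_*^2)$.*

*Proof.* See Appendix A.

For $\epsilon=0$, Theorem 1 gives
$$V(K,0)\asymp\frac{\sqrt{\log(e+B_*)}}{1+B_*},\tag{7}$$
where the right side is zero if $B_*=\infty$. A safe gain exists exactly when some bias is detectable, and nearly the full gain is available when $B_*$ is small. Known minimax testing rates can therefore be converted directly into rates for safe borrowing.

The conclusion is not a consequence of projecting onto a convex restriction. In Section 4, the convex hull of $K$ is the whole space and $\mu$ ranges over the whole line. By admissibility, no rule based on $X$ alone can then gain safely. Part (c) shows that linear shrinkage with a weight based on $U$ does gain safely, although it is suboptimal in order when $B_*$ is large.

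### 3.2 The Largest Safe Gain in a Mediation Model

Fix a nondegenerate point $\xi_0=(\eta_0,\theta_0^E)$ with $\zeta=0$. A *local sequence* is a sequence $\xi_n$ that satisfies (1) and for which $\sqrt n(\xi_n-\xi_0)$ converges. Let $V_\infty$ be the supremum of those $v$ for which some estimator has asymptotic risk

- at most $\sigma^2$ along every local sequence, and
- at most $\sigma^2-v\lambda^2$ along every local sequence with $\zeta_n=0$.

Estimators of any form are allowed. As usual in local asymptotic theory, they may depend on $\xi_0$.

**Theorem 2.** *Let $B_*$ be the detection boundary of $K=\Pi\mathcal K$ at $\xi_0$, and let $t=\min(1,1/B_*)$. Then*
$$c_1\,\ell(t)\le V_\infty\le c_2\,\ell(t).$$

*Proof.* See Appendix B.

### 3.3 Robustness to Incongenial External Information

The next theorem concerns fully data-driven procedures. It covers fixed as well as local differences between the TEs.

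**Theorem 3.** *Suppose that $\mathcal G=\mathbb R^d$ and that $\Delta$ has at least two points.*

*(a) At a nondegenerate point with $\zeta=0$, we have $V_\infty>0$ if and only if $\lambda_\delta^2>0$ for every $\delta\in\Delta$.*

*For (b)–(d), consider any parameter sequence satisfying (1) with $\eta_n\to\eta$, where $\eta$ is nondegenerate and has $\lambda_\delta^2>0$ for every $\delta\in\Delta$.*

*(b) The estimator (5) has asymptotic risk at most $\sigma^2$. The inequality is strict if $\sqrt n\,\gamma(\eta_n)$ is bounded. If $\zeta_n=0$, then its share of the gain is*
$$E\big[w_\Gamma(\chi_d^2)\{2-w_\Gamma(\chi_d^2)\}\big].$$

*(c) The coverage probability of (6) has limit inferior at least $0.95$.*

*(d) Let $g_\tau$ be the function in Lemma 3, with $\tau=\sqrt{w_\Gamma(0)}/20$. In (5), replace $w_\Gamma(Q)X$ by*
$$\tfrac12w_\Gamma(Q)X+\tfrac12\mathbf 1(Q\le d)\,g_\tau(X),$$
*again using plug-in estimates. This estimator also has asymptotic risk at most $\sigma^2$. If $\zeta_n=0$, then its share of the gain is at least $\ell(\tau)/(8\pi)$.*

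*Proof.* See Appendix B.

The condition in (a) says that $\widehat\psi$ is asymptotically correlated with the internal estimate $\widehat\theta^I+\delta^\top\widehat\gamma$ of the TE in every possible external population. The interval (6) is strictly shorter than the internal Wald interval whenever $\widehat\lambda w>0$. Kaplan and Liu (2025) shorten intervals using normal estimators that are assumed to have reduced mean squared error. Here the reduction is proved, and the estimator need not be asymptotically normal.

## 4. Examples

Both examples take $v_E=0$. The calculations are analytic, with $n\to\infty$ at each fixed dimension.

### 4.1 Exposure–Mediator Interaction

Let $A=\pm1/2$ with equal probability, independently of Gaussian covariates $C$. Put $W=(M^\top,C^\top)^\top\in\mathbb R^d$, and suppose that
$$M=\alpha_0+A\alpha_a+\alpha_cC+e_m,$$
$$Y=\beta_0+A\beta_a+M^\top\beta_m+C^\top\beta_c+AW^\top\beta_{\rm int}+e_y.$$
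The errors $e_m\sim N(0,\Sigma_m)$ and $e_y\sim N(0,\sigma_e^2)$ are independent of each other and of $(A,C)$. The TE is
$$\theta^I=\beta_a+\alpha_a^\top\beta_m+E(W)^\top\beta_{\rm int}.$$
Averaging the two natural decompositions gives $\mathrm{NIE}=\alpha_a^\top\beta_m$ and $\mathrm{NDE}=\theta^I-\mathrm{NIE}$.

Let $\Lambda=\operatorname{Var}(W\mid A)$. Suppose that the external population shares $\alpha_a$, $\beta_a$, $\beta_m$, and $\beta_{\rm int}$, but its mean of $W$ is shifted by $\Lambda^{1/2}\delta$. We know only that $\|\delta\|\le r$, where $r>0$. Then (1) holds with $\gamma=\Lambda^{1/2}\beta_{\rm int}$.

Write $\sigma_t^2=\sigma_e^2+\beta_m^\top\Sigma_m\beta_m$, and let $R^2=1-\sigma_e^2/\sigma_t^2$ be the partial $R^2$ of the mediators.

**Corollary 1.** *At a point with $\beta_{\rm int}=0$ and $\beta_m\ne0$, we have $\lambda^2=4\sigma_t^2R^4$ for the NIE and $\lambda^2=4\sigma_t^2(1-R^2)^2$ for the NDE. For both targets, $\Gamma=r\sqrt{1-R^2}$. With unrestricted interactions,*
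$$B_*\asymp\Gamma d^{1/4},$$
*and the estimator in Theorem 3(d) attains the optimal order (7). If $\gamma$ is known to have at most $s$ nonzero entries, with $1\le s\le\sqrt d$, then*
$$B_*\asymp\Gamma\sqrt{s\log(1+d/s^2)}.$$

*Proof.* See Appendix B.

The values of $\lambda^2$ are the gains found by Boss et al. The share that can be kept safely tends to one when $\Gamma d^{1/4}\to0$. With unrestricted interactions, it tends to zero when $\Gamma d^{1/4}\to\infty$.

The simple estimator (5) already keeps a substantial share in moderate dimensions. Take $d=18$, the number of mediators in their application, and $\Gamma=1/2$. Then $x=1/w_\Gamma(\chi_{18}^2)-1$ is at least $9/4$. Its mean is at most $3$, because $E(\chi_d^2-d)_+\le\sqrt{2d}/2$. The function $\{x/(1+x)\}^2$ is increasing and concave for $x\ge1/2$. Jensen's inequality therefore gives a share of at least $1-(3/4)^2=7/16$.

### 4.2 Discrete Outcomes and an Arbitrary External Covariate Distribution

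Let $A$ be binary, and let $M$ and $Y$ take finitely many values. Let $C$ index $k\ge2$ strata with equal internal probabilities. Within each stratum, use a saturated model with positive cell probabilities. Suppose that the stratum-specific TEs $\theta_1,\dots,\theta_k$, on the mean difference scale, are shared between the populations.

We assume nothing about the external stratum frequencies $q_1,\dots,q_k$. Condition (1) then holds with $\gamma_j=\theta_j-\theta_k$ and $\delta_j=q_j-1/k$ for $j<k$.

**Corollary 2.** *At a nondegenerate point where $(Y,M,A)$ has the same law in every stratum, the NDE or NIE has*
$$B_*\asymp\sqrt{k\log k},\qquad V_\infty\asymp k^{-1/2}.$$

*Proof.* See Appendix B.

A safe gain is thus possible without any sensitivity parameter or external covariate information.

## 5. Discussion

Whether an external TE can be used safely depends on whether the source of its bias can be detected. Theorem 1 makes this quantitative for every balanced parameter set. Theorem 3 gives a procedure that needs only the fitted internal model, the external summary, and the set $\Delta$.

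The guarantees require condition (1). They do not cover unmeasured confounding in the external study or effect modifiers absent from the internal data. Such biases can make the risk of (5) arbitrarily large. If arbitrary bias must be allowed, then $B_*=\infty$ and Theorem 1 rules out any safe gain.

Theorem 1 is nonasymptotic, but its constants are not sharp. The mediation results are asymptotic at fixed dimension and exclude degenerate points such as $\alpha_a=\beta_m=0$. For general $\Delta$ and $\mathcal G$, the estimator attaining Theorem 2 is tailored to the reference point. We have shown that a fully data-driven estimator attains the optimal order only in the unrestricted case of Corollary 1.

## Appendix A. Proof of Theorem 1

Here $Z\sim N(0,I_d)$, and $\|f\|_p=(E|f(Z)|^p)^{1/p}$, also for $p<1$. We use four standard results.

**(F1)** For any test of $h=0$ based on $U$, some test with a convex acceptance region has no larger size and no smaller power at any $h\neq0$ (Birnbaum, 1955; Matthes and Truax, 1967).

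**(F2)** If $\mathcal C$ is convex, then $u\mapsto\Phi^{-1}\{P(u+Z\in\mathcal C)\}$ is concave (Ehrhard, 1983).

**(F3)** A 1-Lipschitz function $S$ of $U$ satisfies $\operatorname{Var}S\le1$ and $P(S\le ES-x)\le e^{-x^2/2}$ for $x\ge0$ (Boucheron, Lugosi, and Massart, 2013). By Cantelli's inequality, each of the events $S\ge ES-1$ and $S\le ES+1$ has probability at least $1/2$.

**(F4)** A polynomial $f$ of degree $j$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$ (Nelson, 1973). Let $\mathcal N_sf(u)=Ef(su+\sqrt{1-s^2}Z)$. If $f>0$, $q<p<1$, and $0\le s\le\sqrt{(1-p)/(1-q)}$, then $\|\mathcal N_sf\|_q\ge\|f\|_p$ (Borell, 1982).

### A.1 Constructing a Safe Rule from a Test

We first turn a test at one bias level into a statistic that tracks the bias at all levels.

**Lemma 1.** *If $B$ is detectable, then there is a convex, 1-Lipschitz function $S\ge1$ of $U$ such that $P_0(S=1)\ge0.8$ and*
$$E_hS\ge\frac{|\mu|}{6B}\quad\text{for all }(\mu,h)\in K.$$

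*Proof.* If $H_B$ is empty, then $|\mu|<B$ on $K$ and $S\equiv1$ works. Otherwise (F1) gives a convex set $\mathcal C$ with $P_0(\mathcal C)\ge0.95$ and $P_h(\mathcal C)\le0.05$ on $H_B$. Define
$$T(u)=-\Phi^{-1}\{P(u+Z\in\sqrt2\,\mathcal C)\}.$$
This function is finite, and it is convex by (F2). It is 1-Lipschitz, because the Neyman–Pearson lemma gives
$$\Phi^{-1}\{P_{u'}(\mathcal E)\}\le\Phi^{-1}\{P_u(\mathcal E)\}+\|u-u'\|$$
for every event $\mathcal E$. By construction,
$$E_{\sqrt2h}\,\Phi(-T)=P_h(\mathcal C).$$

In particular $E_0\Phi(T)\le0.05$. Since $\Phi(-1.25)>0.1$, Markov's inequality gives $P_0(T>0)\le0.1$ and $P_0(T\ge-1.25)<1/2$. Hence $E_0T\le-1/4$ by (F3). The same argument applied to $-T$ gives $E_{\sqrt2h}T\ge1/4$ for $h\in H_B$.

The map $h\mapsto E_hT$ is convex, so $E_{s\sqrt2h}T\ge s/4$ for all $s\ge1$ and $h\in H_B$. If $(\mu,h)\in K$ and $\mu\ge\sqrt2B$, then $Bh/\mu\in H_B$. It follows that
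$$E_hT\ge\frac\mu{4\sqrt2B}\ge\frac\mu{6B}.$$

Now take $S(u)=1+\max\{0,T(u),T(-u)\}$. The case $\mu\le-\sqrt2B$ follows from $K=-K$. The case $|\mu|<\sqrt2B$ follows from $S\ge1$. ∎

**Lemma 2.** *With $S$ as in Lemma 1, put $b=100B$ and $w=1/(1+b^2S^2)$. Then $D_{wX}(\mu,h)\ge\frac12E_hw$ on $K$, and $D_{wX}(0,0)\ge1-5b^2$.*

*Proof.* Independence of $X$ and $U$ gives
$$D_{wX}(\mu,h)=E_h\{w(2-w)\}-\mu^2E_hw^2.\tag{8}$$
Let $m=E_hS\ge1$ and $\bar w=1/(1+b^2m^2)$. Since $E_hS^2\le m^2+1\le2m^2$, Jensen's inequality gives $E_hw\ge\bar w/2$.

The ratio $w/\bar w$ is at most $4$ when $S\ge m/2$, and it is always at most $m^2$. By (F3),
$$E_hw^2\le\bar w^2(16+m^4e^{-m^2/8})\le51\bar w^2.$$
Lemma 1 gives $\mu^2\le36B^2m^2$, and therefore
$$\mu^2E_hw^2\le\frac{36\cdot51}{10^4}\,\bar w\le\frac{\bar w}4\le\frac12E_hw.$$
The first claim follows from (8), because $w(2-w)\ge w$.

At the origin, (F3) gives $E_0S\le2$ and $E_0S^2\le5$. Thus $1-D_{wX}(0,0)=E_0(1-w)^2\le E_0(1-w)\le5b^2$. ∎

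Lemma 2 leaves a positive margin everywhere on $K$. The next lemma converts that margin into a larger gain at the origin.

**Lemma 3.** *For $0<\tau\le1/10$, put $\omega=\sqrt{\log(e/\tau)}$ and*
$$F(x)=\frac1\pi\int_0^\omega\Big(1-\frac y\omega\Big)\frac{\sin xy}y\,dy,\qquad F_1(x)=\frac1\pi\int_0^\omega\Big(1-\frac y\omega\Big)(e^{y^2/2}-1)\frac{\sin xy}y\,dy,$$
$$g_\tau(x)=\tau F(x)+\tau F_1(x)+\tau^2\int_0^xF_1(y)^2\,dy.$$
*The rule $g_\tau(X)$ has $D\ge-2\tau^2$ for all $\mu$, and $D\ge\ell(\tau)/(2\pi)$ at $\mu=0$.*

*Proof.* The derivative $F'$ is the Fejér probability density. Thus $F'\ge0$, $F'(0)=\omega/(2\pi)$, and $|F|\le1/2$. Since $E_\mu\cos(yX)=e^{-y^2/2}\cos(y\mu)$, we have
$$E_\mu(F+F_1)'(X)=F'(\mu).$$
Plancherel's identity gives
$$\int_0^\infty F_1^2\le\frac{e^{\omega^2}}{2\pi}\int_0^\infty\min(y^2/4,\,y^{-2})\,dy\le\frac e{2\pi\tau}\le\frac1{2\tau}.$$
As $F_1$ is odd, it follows that $|g_\tau-\tau F_1|\le\tau$. Hence $g_\tau^2\le2\tau^2F_1^2+2\tau^2$. Gaussian integration by parts (Stein, 1981) now yields
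$$D=E_\mu(2g_\tau'-g_\tau^2)\ge2\tau F'(\mu)-2\tau^2.$$
At $\mu=0$ the right side is $\tau\omega/\pi-2\tau^2$. This is at least $\tau\omega/(2\pi)$, because $\omega\ge4\pi\tau$. ∎

**Proof of the lower bounds.** Suppose that a rule $G_1$ satisfies $D_{G_1}\ge\kappa P_h(U\in\mathcal E)$ on $K$, where $0\le\kappa\le1$ and $P_0(\mathcal E)\ge1/2$. If $\kappa+\epsilon>0$, set
$$\tau=\frac{\sqrt{\kappa+\epsilon}}{20},\qquad G=\tfrac12G_1+\tfrac12\mathbf 1(U\in\mathcal E)\,g_\tau(X).$$
Since $D_G$ is concave in $G$, Lemma 3 gives
$$D_G\ge\tfrac12(\kappa/2-\epsilon)P_h(\mathcal E)\ \text{ on }K,\qquad D_G(0,0)\ge\frac{\ell(\tau)}{8\pi}.\tag{9}$$

If $B_*<\infty$, choose a detectable $B\le B_*+1$. Apply (9) with $G_1=wX$ from Lemma 2, $\mathcal E=\{S=1\}$, and $\kappa=1/(2+2b^2)$. If $B_*=\infty$ and $\epsilon>0$, take $G_1=0$, $\mathcal E=\mathbb R^d$, and $\kappa=0$. In the remaining case $t=0$, and $G=0$ suffices.

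In the first two cases $\tau\gtrsim t$. The function $\ell$ is increasing and satisfies $\ell(at)\ge a\ell(t)$ for $0<a\le1$. This proves the lower bound in (a) and the strict positivity in (b). These rules are continuous almost everywhere, because $\mathcal E$ is convex.

The last claim in (b) and the lower bound in (c) follow from Lemma 2, on letting $B$ approach $B_*$ through detectable values. ∎

### A.2 An Undetectable Path

For a finitely supported probability measure $\nu$ and complex $s$, define
$$e_h(u)=\exp(h^\top u-\|h\|^2/2),\qquad L_s(u)=\sum_h\nu_h\exp(sh^\top u-s^2\|h\|^2/2).$$

**Lemma 4.** *If $B$ is not detectable, then there is such a measure $\nu$ on $H_B$ with $\|L_s\|_2\le20$ for complex $|s|\le1/2$. For real $|s|\le1/8$, it also satisfies*
$$\|1/L_s\|_2\le400,\qquad E_0\{(\partial_sL_s)^2/L_s\}\le J,$$
*where $J$ is a universal constant.*

*Proof.* **Step 1: choosing the prior.** For a nonempty finite set $H\subset H_B$, let $\nu$ maximize the Hellinger affinity $\mathcal A=E_0L_1^{1/2}$ over probabilities on $H$. Differentiate in the direction of a point mass, which is justified by concavity and monotone convergence. This gives
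$$E_hL_1^{-1/2}\le\mathcal A\quad\text{for }h\in H.$$
The $\nu$-average of the left side is $\mathcal A$, so equality holds on the support of $\nu$.

By Markov's inequality, the test that rejects when $L_1>1$ has size at most $\mathcal A$ and power at least $1-\mathcal A$ on $H$. If $\mathcal A\le0.05$ for every finite $H$, then weak-star compactness of the set of randomized tests would make $B$ detectable. We may therefore fix $H$ with $\mathcal A>1/20$.

**Step 2: the second moment.** We claim that
$$\|L_{1/2}\|_2\le1/\mathcal A.\tag{10}$$
This comparison appears in *Adaptive minimax detection of heterogeneous Gaussian blocks* (arXiv:2612.47594, Theorem 2). We include a short proof.

For $h$ in the support of $\nu$, let $f_h(u)=1/L_1(h+u)$ and $a_h(u)=(\mathcal N_{1/2}f_h)(u-h/2)$. A Gaussian change of mean gives $\mathcal N_{1/2}(e_h/L_1)=e_{h/2}\,a_h$. Averaging over $\nu$ shows that $\sum_h\nu_he_{h/2}\,a_h=1$. By Cauchy–Schwarz,
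$$L_{1/2}^2\le\sum_h\nu_h\,e_{h/2}/a_h.$$
Step 1 gives $\|f_h\|_{1/2}=\mathcal A^2$. Applying (F4) with $p=1/2$ and $q=-1$,
$$E_0(e_{h/2}/a_h)=\|\mathcal N_{1/2}f_h\|_{-1}^{-1}\le\mathcal A^{-2}.$$
This proves (10).

**Step 3: the path.** Expand $L_s=\sum_js^j\mathcal H_j$, where the $\mathcal H_j$ are mutually orthogonal Hermite polynomials of degree $j$. Then $\|L_s\|_2^2=\sum_j|s|^{2j}\|\mathcal H_j\|_2^2$. Thus (10) gives the first claim, and also $\|\mathcal H_j\|_2\le20\cdot2^j$. By (F4), for $|s|\le1/8$,
$$\|\partial_sL_s\|_4\le20\sum_{j\ge1}j\,8^{1-j}(2\sqrt3)^j\lesssim1.$$

For $0\le s\le1/8$ we have $L_s=\mathcal N_sL_1$. Applying (F4) with $p=1/2$ and $q=-2$ gives $\|1/L_s\|_2\le\mathcal A^{-2}\le400$. Negative $s$ is covered by $L_{-s}(u)=L_s(-u)$. Finally,
$$E_0\{(\partial_sL_s)^2/L_s\}\le\|\partial_sL_s\|_4^2\,\|1/L_s\|_2\lesssim1.\qquad∎$$

### A.3 The Upper Bounds

Let $D_G\ge-\epsilon$ on $K$. Fix $B<B_*$, and in this subsection write $t=\sqrt\epsilon+1/B$. Since $V\le1$, it suffices to prove
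$$D_G(0,0)\lesssim t\sqrt{\log(1/t)}$$
when $t$ is below a small universal constant, and then let $B\uparrow B_*$. Put $\rho=\sqrt{\log(1/t)}$. For small $t$ we have $1\le\rho\le1/(16t)\le B/16$.

Take $\nu$ from Lemma 4. For $|\mu|\le B$, let $\bar E_\mu$ denote expectation under the mixture of the parameters $(\mu,\mu h/B)$ with $h\sim\nu$. All these parameters lie in $K$. The mixture has density $e^{\mu X-\mu^2/2}L_{\mu/B}(U)$ with respect to the law at the origin. Define
$$m_1(\mu)=\bar E_\mu G,\qquad m_2(\mu)=\bar E_\mu G^2,\qquad f(\mu)=\bar E_\mu\{(X-\mu)G\}.$$
By (3), $2f-m_2\ge-\epsilon$. The triangle inequality gives $m_2\le(1+\sqrt2)^2<9$. Since $\nu$ has finite support and $G$ is square integrable at the origin, $m_1$ and $f$ extend to entire functions.

**Step 1: an integrated bound.** We adapt the differential inequality argument of Hodges and Lehmann (1951) to this path. For $|\mu|\le B/8$, differentiation, Cauchy–Schwarz, and Lemma 4 give
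$$2|m_1'-f|\le\frac{2\sqrt{Jm_2}}B\le\frac{m_2}2+\frac{2J}{B^2}.$$
Put $\epsilon'=\epsilon+2J/B^2\lesssim t^2$. We have $m_1^2\le m_2\le2f+\epsilon$, which also implies $f\ge|f|-\epsilon$. Therefore
$$2m_1'\ge\tfrac12m_1^2-\epsilon',\qquad2m_1'\ge|f|-2\epsilon'.\tag{11}$$

If $m_1(\rho)>2\sqrt{\epsilon'}$, then the first inequality forces $m_1$ to increase and to satisfy $m_1'\ge m_1^2/8$ on $[\rho,B/8]$. Integrating $(1/m_1)'\le-1/8$ over that interval gives $m_1(\rho)\le128/B$. In either case $m_1(\rho)\lesssim t$. The same argument applied to $-m_1(-\mu)$ gives $-m_1(-\rho)\lesssim t$.

Integrating the second inequality in (11) now yields
$$\int_{-\rho}^\rho|f|\le2\{m_1(\rho)-m_1(-\rho)\}+4\rho\epsilon'\lesssim t.\tag{12}$$

**Step 2: a pointwise bound.** For complex $y$,
$$E_0\big|(X-y)e^{yX-y^2/2}\big|^2=(1+|y|^2)e^{|y|^2}\le e^{2|y|^2}.$$
By Cauchy–Schwarz and Lemma 4, $|f(y)|\le60e^{4\rho^2}=60t^{-4}$ for $|y|\le2\rho$.

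Let $p$ be the Taylor polynomial of $f$ at zero of degree $N=\lceil9\rho^2\rceil$. Cauchy's estimates give
$$|f-p|\le60t^{-4}2^{-N}\le60t^2\quad\text{on }[-\rho,\rho].$$
Together with (12), this shows that $\int_{-\rho}^\rho|p|\lesssim t$.

We finish with an inequality of Nikol'skii type. The function $\vartheta\mapsto p(\rho\sin\vartheta)\cos\vartheta$ is a trigonometric polynomial of degree at most $N+1$. Each of its Fourier coefficients has modulus at most $(\pi\rho)^{-1}\int_{-\rho}^\rho|p|$. Evaluating at $\vartheta=0$,
$$D_G(0,0)\le2f(0)=2p(0)\le\frac{2(2N+3)}{\pi\rho}\int_{-\rho}^\rho|p|\lesssim\rho t.$$
This proves the upper bound in (a).

For (c), let $w(U)X$ be safe, and let $B<B_*$. Averaging (8) over the mixture at $\mu=B/8$ gives
$$\mu^2\bar E_\mu w^2\le2\bar E_\mu w\le2(\bar E_\mu w^2)^{1/2}.$$
Thus $(\bar E_\mu w^2)^{1/2}\le2/\mu^2$. By Cauchy–Schwarz and Lemma 4,
$$D_{wX}(0,0)\le2E_0|w|\le2(\bar E_\mu w^2)^{1/2}(E_0L_{1/8}^{-1})^{1/2}\lesssim B^{-2}.$$
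Together with $D_{wX}\le1$, this completes the proof of Theorem 1. ∎

## Appendix B. Proofs for the Mediation Model

### Proof of Theorem 2

The lower bound follows from (2), applied to the almost everywhere continuous rule in Appendix A.1.

For the upper bound, let $\Omega=\operatorname{diag}(I_{\eta_0}^{-1},v_E)$ and
$$\Psi(\xi)=\big(\psi-\psi(\eta_0)-\mathbf c^\top\Sigma^{-1}\zeta,\ \Pi\zeta\big),$$
with $\mathbf c$, $\Sigma$, and $\Pi$ fixed at $\xi_0$. The Jacobian $\dot\Psi$ at $\xi_0$ satisfies
$$\dot\Psi\Omega\dot\Psi^\top=\Xi:=\operatorname{diag}(\sigma_0^2,I_{d+1}).$$
For $b=(b_0,\mu,h)$, the inverse function theorem gives $b_n\to b$ such that
$$\xi_n=\xi_0+\Omega\dot\Psi^\top\Xi^{-1}b_n/\sqrt n\quad\text{has}\quad\Psi(\xi_n)=b/\sqrt n$$
for all large $n$. If $(\mu,h)\in K$, then $\xi_n$ satisfies (1). If $(\mu,h)=0$, then $\zeta_n=0$. When $v_E=0$, the value of $\theta^E$ is constant along these sequences.

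These experiments are locally asymptotically normal. Their limit observes $(X_0,X,U)\sim N(b,\Xi)$, and the local target is $b_0+\lambda\mu$.

Take an estimator meeting the two risk bounds that define $V_\infty$, with gain $v$. Its standardized error is tight at $\xi_0$. By Le Cam's third lemma and the asymptotic representation theorem, its limit laws along a subsequence are those of a randomized estimator in the limit experiment (van der Vaart, 1998, Theorems 6.6 and 7.10). That estimator satisfies the same risk bounds, and averaging over its randomization preserves them.

Write the resulting estimator as $X_0+\lambda\{X-G(X_0,X,U)\}$. Its risk is
$$\sigma^2-2\lambda\sigma_0^2\,\partial_{b_0}E_bG-\lambda^2E_b\{2(X-\mu)G-G^2\}.$$
The risk bound implies $\lambda^2E_bG^2\le4\sigma^2$ on $\mathbb R\times K$. Hence the middle term, averaged over $b_0\in[-N,N]$, is $O(1/N)$ uniformly on $K$. Define
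$$G_N(x,u)=\frac1{2N}\int_{-N}^NE\,G(b_0+\sigma_0Z_0,x,u)\,db_0.$$
Jensen's inequality gives $D_{G_N}\ge-O(1/N)$ on $K$ and $D_{G_N}(0,0)\ge v-O(1/N)$. Apply Theorem 1(a) with $\epsilon=O(1/N)$, and let $N\to\infty$. ∎

### Proof of Theorem 3

**Lemma 5.** *Let $\Gamma>0$, $Q=\|U\|^2$, and $w=w_\Gamma(Q)$. If $|\mu|\le\Gamma\|h\|$, then*
$$E_h\{w(2-w)\}-\mu^2E_hw^2\ge w_\Gamma(0)\,P_h(Q\le d).$$

*Proof.* Two Gaussian integrations by parts give
$$\|h\|^2E_h\varphi(U)=E_h\{(Q-d)\varphi-2U^\top\nabla\varphi+\nabla^2\varphi\},$$
where $\nabla^2$ is the Laplacian, understood as a distribution. Take $\varphi=f(Q)$ with $f=w_\Gamma^2$. The derivative $f'$ jumps downward at $d$, so the singular part of the Laplacian is negative. The left side of the lemma is therefore at least the expectation of
$$j(Q)=2w-f-\Gamma^2\{(Q-d)f-(4Q-2d)f'+4Qf''\}.$$

For $Q<d$ the derivatives vanish, and $j(Q)\ge w_\Gamma(0)$.

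For $Q>d$, put $a=3+\sqrt{2d}>4$, $y=a+Q-d$, and $x=y+\Gamma^{-2}$. Then $w=\Gamma^2xf$, $f'=-2f/x$, and $f''=6f/x^2$. Consequently,
$$\frac{j(Q)}{\Gamma^2f}=\Gamma^{-2}+a+y-\frac{8Q-4d}x-\frac{24Q}{x^2}\ge\frac{p(y)}{y^2},$$
where
$$p(y)=(a+y)y^2-(4d+8y-8a)y-24(d+y-a).$$
Using $2d=(a-3)^2$, we find $p(a)=54a-108>0$. For $y\ge a$,
$$p'(y)=3y^2-16y+20a-42+2a(y-a)\ge3y^2-16y+38>0.$$
Hence $j(Q)\ge0$ for $Q>d$. ∎

**Geometry of $K$.** Under $\Pi$, the hyperplane $v_\delta^\top\zeta=0$ becomes a hyperplane whose unit normal has squared first coordinate $\lambda_\delta^2/\lambda^2$. The set $K$ is the union of these hyperplanes.

If some $\lambda_\delta^2$ vanishes, then $K$ contains the $\mu$-axis. Thus $B_*=\infty$, and $V_\infty=0$ by Theorem 2.

Otherwise compactness of $\Delta$ gives $\Gamma<\infty$, and
$$K\subset\{(\mu,h):|\mu|\le\Gamma\|h\|\}.\tag{13}$$
Also $\Gamma>0$, since $\lambda_\delta^2=\lambda^2$ for at most one $\delta$. The quantity $\Gamma$ is continuous at $\eta$, so $\widehat\Gamma$ is consistent. The remaining direction of (a) will follow from (b).

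**Parts (b) and (d).** By passing to subsequences, we may assume that $\sqrt n\zeta_n$ either converges or tends to infinity in norm.

Suppose that it converges. Then (2) holds with $(\mu,h)\in K$, and $(\widehat X,\widehat Q)\to_d(X,\|U\|^2)$ jointly with the internal estimator. By (8), (13), and Lemma 5, the share of the gain is at least $w_\Gamma(0)P_h(Q\le d)$. This is bounded away from zero for bounded $h$, which gives the strict inequality in (b). Equation (8) gives the share at the origin.

For (d), apply (9) with $\epsilon=0$, $\kappa=w_\Gamma(0)$, and $\mathcal E=\{Q\le d\}$. Here $P(\chi_d^2\le d)\ge1/2$, and $g_\tau(x)$ is jointly continuous in $(\tau,x)$.

Suppose instead that $\sqrt n\|\zeta_n\|\to\infty$. The vector $\sqrt n\widehat\zeta$ is within $O_p(1)$ of $\mathcal K$. Applying (13) at $\widehat\eta$ gives
$$|\widehat X|\le\widehat\Gamma\,\widehat Q^{1/2}+O_p(1).$$
Since $\widehat X^2+\widehat Q\to_p\infty$, we obtain $\widehat Q\to_p\infty$. The weights, their products with $\widehat X$, and $\mathbf 1(\widehat Q\le d)$ all tend to zero in probability. Both estimators and the interval are then asymptotically equivalent to their internal counterparts.

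**Part (c).** Only the convergent case remains. Let $w=w_{4\Gamma}(Q)$, and put
$$v=\frac{\lambda^2w(2-w)}{\sigma^2}\in(0,1),\qquad b=\frac{\lambda w\mu}\sigma.$$
Given $U$, the limiting error of the interval's center, divided by $\sigma$, is $N(-b,1-v)$. Lemma 5, applied with $4\Gamma$ and $4\mu$, gives $Eb^2\le Ev/16$.

With $a=z\sqrt{1-v/2}$, the conditional probability of noncoverage is
$$p(b)=\Phi\Big(-\frac{a-b}{\sqrt{1-v}}\Big)+\Phi\Big(-\frac{a+b}{\sqrt{1-v}}\Big).$$
The function $e^{x^2/2}\Phi(-x)$ is decreasing, and $0.96<z^2/4<1$. Hence
$$p(0)\le0.05\exp\Big\{-\frac{z^2v}{4(1-v)}\Big\}\le0.05(1-v)^{z^2/4}\le0.05-0.048v.$$

The normal density satisfies $x^3\phi(x)\le1/2$. For $|b|<a$, this gives
$$p''(b)\le\tfrac12\{(a-b)^{-2}+(a+b)^{-2}\}.$$
Since $p'(0)=0$, it follows that $p(b)-p(0)\le-\frac12\log(1-b^2/a^2)$. When $b^2/a^2\le1-e^{-2}$, convexity bounds this by $1.2\,b^2/a^2$. For larger $|b|$, the same bound follows from $p\le1$.

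As $a^2\ge z^2/2$, we conclude that
$$Ep(b)\le0.05-0.048\,Ev+0.63\,Eb^2\le0.05.\qquad∎$$

### Proof of Corollary 1

Let $\widetilde W=W-E(W\mid A)$. The outcome regressors span the same space as the mutually orthogonal blocks $1$, $A$, $\widetilde W$, and $A\widetilde W$. At $\beta_{\rm int}=0$, least squares therefore gives the influence functions
$$\widehat\theta^I:\ 4A(\beta_m^\top e_m+e_y),\qquad\widehat\gamma:\ 4A\Lambda^{-1/2}\widetilde We_y,$$
$$\widehat{\mathrm{NIE}}:\ 4A\beta_m^\top e_m+\alpha_a^\top\Sigma_m^{-1}e_me_y.$$

The influence function of $\widehat\gamma$ has covariance $4\sigma_e^2I_d$ and is uncorrelated with the other two. That of $\widehat\theta^I$ has variance $4\sigma_t^2$, and its covariance with that of the NIE is $4\sigma_t^2R^2$. Since $0<R^2<1$, the point is nondegenerate for both targets, and the values of $\lambda^2$ follow. We also obtain
$$K=\{(\mu,h):h\in\mathcal G,\ |\mu|\le\Gamma\|h\|\},\qquad\Gamma=r\sigma_e/\sigma_t.$$

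Thus $B_*/\Gamma$ is the Euclidean separation radius for testing a Gaussian mean in $\mathcal G$. At fixed error levels, this radius is of order $d^{1/4}$ for $\mathcal G=\mathbb R^d$. It is of order $\sqrt{s\log(1+d/s^2)}$ for $s$-sparse vectors with $s\le\sqrt d$ (Baraud, 2002; Collier, Comminges, and Tsybakov, 2017).

Finally, the value of $\tau$ in Theorem 3(d) is of order $\min\{1,1/(\Gamma d^{1/4})\}$, which matches Theorem 2. ∎

### Proof of Corollary 2

By symmetry, contrasts between strata are asymptotically uncorrelated with $\widehat\psi$ and $\widehat\theta^I$. Each stratum estimate has $k$ times the asymptotic variance of $\widehat\theta^I$. Identify $\mathbb R^{k-1}$ with the vectors in $\mathbb R^k$ that sum to zero. With a suitable choice of sign for $h$,
$$K=\{(\mu,h):\sqrt k\min_jh_j\le\mu\le\sqrt k\max_jh_j\}.$$

Rejecting when $\max_jU_j>\sqrt{2\log(20k)}$ shows that
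$$B_*\le\sqrt k\,\{\sqrt{2\log(20k)}+1.65\}.$$

For the converse, let $\mathbf e_j$ be the coordinate vectors, and put the uniform prior on the $k$ points $\sqrt{\log k}\,(\mathbf e_j-\mathbf 1/k)$. These points lie in $H_B$ for every $B\le\frac12\sqrt{k\log k}$. The mixture likelihood ratio satisfies
$$E_0L^2=E\,e^{h^\top h'}\le1+k^{-1}e^{\log k}=2,$$
where $h$ and $h'$ are independent draws from the prior. By Cauchy–Schwarz, a test of size at most $0.05$ has average power at most $\sqrt{0.1}$.

Hence $B_*\asymp\sqrt{k\log k}$, and Theorem 2 gives $V_\infty\asymp k^{-1/2}$. ∎
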